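# Optimal Coherent Couplings of Smooth Positive Two-Parameter Families on the Torus Have Finite Rate–Distortion Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random Sobolev maps that realize a prescribed two-parameter family of probability measures with the least expected Dirichlet energy. For smooth positive densities on a flat torus, indexed by a square, we prove that every minimizing law has finite rate–distortion dimension, however large the transport curvature. The dimension is bounded linearly by the coherence gap and a Sobolev energy of the family, with a constant depending on the fibre dimension and fibrewise bounds on the densities. Thus, outside an event of arbitrarily small probability, finitely many linear measurements determine the whole particle surface. Minimizing laws are also concentrated on maps that are Hölder continuous up to the boundary. The dimension bound comes from a general inequality: a random surface has low dimension if little energy can be saved by blurring it and coupling the blurred marginals anew. This inequality also covers smooth nondegenerate Gaussian families. In that class, optimal laws of arbitrarily large dimension occur with fibre $\mathbb R^4$.

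## 1 Introduction

An optimal transport plan is chosen among all measures on a product space, yet it usually lives on a much smaller set. We ask whether this remains true when the product space is a space of surfaces.

Let $\mu_y$ be probability measures indexed by $y\in U=(0,1)^2$. The coherent coupling problem is
$$
\text{minimize}\quad \frac12\,\mathbb E\int_U|\nabla\sigma|^2\,dy
\qquad\text{subject to}\quad \operatorname{Law}(\sigma(y))=\mu_y\ \text{ for a.e. }y. \tag{1.1}
$$
This is Lavenant's Lagrangian lifting of the Dirichlet energy [14]. Its Eulerian counterpart, which minimizes in each parameter direction separately, was studied in [6, 13].

Wang, Zhang and Zhou [21] bound the gap between the two values from below by the Lie bracket of the two local transport velocities. When this curvature vanishes, they show that the optimal law is unique and is carried by a smooth family of surfaces indexed by one fibre. For nonzero curvature they obtain attainment and the quartic order of the gap on small squares. They leave the regularity of minimizing laws open.

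With finitely many marginals, the basic structural results bound the dimension of an optimal plan. Brenier [4] and Gangbo and Święch [9] show that optimal plans for their quadratic costs are graphs over one marginal. McCann, Pass and Warren [16] prove rectifiability for nondegenerate two-marginal costs. Pass [18] bounds the dimension of a multi-marginal plan by a signature of mixed second derivatives of the cost. For the Dirichlet energy of $\mathbb R^d$-valued maps on a square grid with $n$ sites, that bound is at least $nd/2$, because the grid is bipartite. It therefore gives nothing for (1.1). The infinite-marginal result of [19] concerns a barycentric cost without derivatives.

We prove that, for smooth positive densities on a flat torus, every solution of (1.1) has finite rate–distortion dimension (Theorem 2.2). In other words, the information needed to describe an optimal surface to accuracy $\varepsilon$ is $O(\log(1/\varepsilon))$, as for a point of a finite-dimensional space. The energy bound alone gives only a negative power of $\varepsilon$. We assume neither small curvature nor the existence of a dual potential. To our knowledge, no dimension bound was previously available for (1.1) in this generality. Linear relatives of the result are the multiplicity bound of Erdős for magnetic ground states [8] and the stabilization of sphere-valued harmonic maps proved by Karpukhin and Stern [12]. There the finite-dimensional object is an eigenspace, whereas no linear equation is available here.

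The proof has three parts.

1. Adding one random vector of size $\ell$ to the whole surface changes the smooth marginals by $O(\ell^2)$. Hence no new coupling of the blurred marginals can save more than $O(\ell^2)$ in energy.
2. We decompose the law into populations by minimizing mutual information plus a multiscale penalty. Within each population, the increments of the surfaces are nearly a Lipschitz function of their positions.
3. A flow from coarse to fine parameter scales couples each blurred population anew. It saves a fixed fraction of the conditional variance of the gradient, up to an absorbable error. By the first part this variance is small, and halving the resolution then costs a bounded amount of information.

Several tools are borrowed. The correction of marginals uses Moser's flow [17], in the manner of the theory of generalized incompressible flows [5, 1]. Decompositions into well-behaved components at low information cost appear in [7]. Conditional-mean velocities are those of flow matching [15]. Writing a residual as an integral of curvature follows [21], and seeking a good gauge under a critical smallness condition goes back to Uhlenbeck [20]. Our summation over scales is modelled on Hedberg's argument [10].

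Section 2 states the results, Section 3 gives the Gaussian example, and Section 4 contains the proofs.

## 2 Main Results

### 2.1 Realizations and their dimension

A *random map* is a random element $\sigma$ of $H^1(U;\mathbb R^d)$ with $\mathbb E\|\sigma\|_{H^1}^2<\infty$. Its action is
$$
\mathcal A(\sigma)=\frac12\,\mathbb E\int_U|\nabla\sigma|^2dy .
$$
Statements about marginals are understood for a.e. $y$, that is, in terms of the occupation measure $f\mapsto\mathbb E\int_U f(y,\sigma(y))\,dy$.

**Assumption 2.1.** The fibre is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\mu_y$ has density $\rho_y=\rho(y,\cdot)$, where $\rho\in C^\infty(\overline U\times\mathbb T^d)$ is strictly positive.

Every map in $H^1(U;\mathbb T^d)$ has a lift in $H^1(U;\mathbb R^d)$ [3]. We use the lift whose mean lies in $[0,1)^d$. A random map *realizes* $\rho$ if $\sigma(y)$ modulo $\mathbb Z^d$ has density $\rho_y$. These are the admissible couplings of [21] for a product chamber, with the constant base energy removed.

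Let $\mathcal A_*$ be the least action of a realization, which is attained [14, 21]. Put
$$
\mathcal E_{\rm loc}=\frac12\sum_{i=1,2}\min\Big\{\iint|V|^2\rho:\ \partial_i\rho+\operatorname{div}_x(\rho V)=0\Big\},
\qquad \Delta_{\rm coh}=\mathcal A_*-\mathcal E_{\rm loc}\ge0 .
$$

Write $I$ for mutual information. The rate–distortion function and the upper rate–distortion dimension [11] are
$$
\mathcal R_\sigma(\varepsilon)=\inf\{I(\sigma;\hat\sigma):\mathbb E\|\sigma-\hat\sigma\|_{L^2}^2\le\varepsilon^2\},
\qquad
\dim_R\sigma=\limsup_{\varepsilon\to0}\frac{\mathcal R_\sigma(\varepsilon)}{\log(1/\varepsilon)} .
$$

### 2.2 The structure of optimal couplings

**Theorem 2.2 (Regularity and finite dimension).** Under Assumption 2.1, every optimal realization $\sigma$ has the following properties.

(i) With $s=1/(2d+12)$, one has $\mathbb E\|\sigma\|^2_{H^{1+s}(U)}\le C(\rho)$. In particular, $\sigma\in C^{0,s}(\overline U)$ almost surely, and the marginal constraint holds at every $y\in\overline U$.

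(ii) There is $C$, depending only on $d$, $\min\rho$ and $\sup_y\|\rho_y\|_{C^3}$, such that
$$
\dim_R\sigma\le C\Big(1+\Delta_{\rm coh}+\int_U\|\nabla_y\rho_y\|_{C^2(\mathbb T^d)}^2\,dy\Big). \tag{2.1}
$$

The next statement gives the geometric meaning of (2.1). Hausdorff measures $\mathcal H^m$ refer to the $L^2$ distance.

**Corollary 2.3 (Finitely many coordinates).** Let $Q$ be the law of a random map with $\dim_R\sigma\le D<\infty$, for instance an optimal realization under Assumption 2.1. Let $m\ge1$ be an integer.

(i) There is a Borel set $\mathcal S_m$ with $\mathcal H^m(\mathcal S_m)=0$ and $Q(\mathcal S_m)\ge1-D/m$.

(ii) Let $\psi_1,\dots,\psi_m$ be independent centred Gaussian elements of $L^2(U;\mathbb R^d)$ with injective covariance. For almost every choice of them, the map $\sigma\mapsto(\langle\sigma,\psi_i\rangle)_{i\le m}$ is injective on a Borel set of $Q$-measure at least $1-D/m$.

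Part (ii) is a counterpart of the graph property of Monge solutions. By Theorem 2.2(i) and interpolation, an optimal law is also concentrated on countably many sets of finite Hausdorff dimension for the $H^1$ and uniform norms.

### 2.3 A dimension bound from blurring

Fix $N=d+12$. Throughout, $a\in\mathbb R^d$ is a random vector, independent of the maps under consideration, with density
$$
\phi(x)=c_d(1+|x|^2)^{-N/2}.
$$
Let $\mathcal T(\sigma)$ be the infimum of $\mathcal A(\tau)$ over random maps $\tau$ with the same marginals on $\mathbb R^d$ as $\sigma$. Define the *blur constant*
$$
K(\sigma)=\sup_{\ell>0}\frac{\mathcal A(\sigma)-\mathcal T(\sigma+\ell a)}{\ell^2}\in[0,\infty].
$$

**Theorem 2.4 (Information bound).** There is $C_d$, depending only on $d$, such that every random map on $U$ satisfies
$$
\mathcal R_\sigma(\varepsilon)\le C_d\,(1+K(\sigma))\,\log\Big(2+\frac{\mathbb E\|\sigma\|_{H^1}^2}{\varepsilon^2}\Big)\qquad(\varepsilon>0).
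$$

## 3 A Gaussian Example

Theorem 2.4 also applies to Gaussian marginals. They show that it cannot be replaced by a bound depending only on $d$.

**Proposition 3.1.** Let $\mu_y=\mathcal N(0,\Sigma(y))$ on $\mathbb R^d$, with $\Sigma$ smooth and positive definite on $\overline U$. Problem (1.1) has solutions, and every solution has $\dim_R\sigma<\infty$. For each $n\ge2$ there is such a family with $d=4$ that has a solution with $\dim_R\sigma\ge n-1$.

## 4 Proofs

### 4.1 Correcting marginals

**Lemma 4.1.** The infimum $\mathcal T(\sigma)$ is attained. If $\mathbb E\|\sigma_n-\sigma\|_{L^2}^2\to0$, then $\mathcal T(\sigma)\le\liminf\mathcal T(\sigma_n)$.

*Proof.* Take almost minimizing competitors along a subsequence realizing the lower limit, which we may assume finite. Their $H^1$ norms have bounded second moments, so their laws are tight on $L^2$ by Rellich's theorem. A narrow limit has the marginals of $\sigma$, because $u\mapsto\int_U f(y,u(y))dy$ is continuous on $L^2$ for bounded continuous $f$. The Dirichlet integral is lower semicontinuous on $L^2$. This proves the inequality, and a constant sequence gives attainment. ∎

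**Lemma 4.2.** Under Assumption 2.1, let $\tau$ realize a smooth family of densities $\rho'$ with
$$
\|\rho'_y-\rho_y\|_{C^1}\le\delta,\qquad \|\nabla_y\rho_y\|_\infty\le\kappa(y),\qquad \|\nabla_y(\rho'_y-\rho_y)\|_\infty\le\delta\kappa(y).
$$
Then $\mathcal A(\tau)\ge\mathcal A_*-C\delta(\mathcal A_*+\int_U\kappa^2)$, where $C$ depends only on $d$, $\min\rho$ and $\sup_y\|\rho_y\|_{C^1}$.

*Proof.* By enlarging $C$, we may assume $\delta\le\frac12\min\rho$. The time-one flow $\Theta_y$ of
$$
V_t=\frac{\nabla_x\Delta_x^{-1}(\rho'_y-\rho_y)}{(1-t)\rho'_y+t\rho_y}
$$
carries $\rho'_y$ to $\rho_y$. The operator $\nabla_x\Delta_x^{-1}$ has an integrable kernel, so $|\nabla_xV_t|\le C\delta$ and $|\nabla_yV_t|\le C\delta\kappa$. Gronwall's inequality and the chain rule give
$$
|\nabla[\Theta_y(\tau(y))]|^2\le(1+C\delta)|\nabla\tau|^2+C\delta\kappa^2 .
$$
The corrected map realizes $\rho$, so its action is at least $\mathcal A_*$. ∎

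*Proof of Theorem 2.2, assuming Theorem 2.4.* For (ii), note that $\sigma+\ell a$ realizes $\rho'_y(x)=\mathbb E\rho_y(x-\ell a)$. Since $a$ is centred and has finite variance, Lemma 4.2 applies with $\delta=C\ell^2$ and $\kappa(y)=\|\nabla_y\rho_y\|_{C^2}$. Hence $K(\sigma)\le C(\mathcal A_*+\int\kappa^2)$. The velocities $-\nabla_x\Delta_x^{-1}\partial_i\rho/\rho$ show that $\mathcal E_{\rm loc}\le C\int\kappa^2$. Theorem 2.4 now gives (2.1).

For (i), constants may depend on $\rho$. Let $y_0\in U$ and $x_0\in\mathbb R^d$ be independent random points with smooth compactly supported densities $\psi$ and $\chi$. For a random map $\tau$ and $0<\varepsilon<1$, set
$$
\tau^\varepsilon(y)=\tau((1-\varepsilon)y+\varepsilon y_0)+\varepsilon x_0 .
$$
A change of variables gives $\mathcal A(\tau^\varepsilon)\le\mathcal A(\tau)$. The map $\tau^\varepsilon$ realizes the smooth family
$$
\rho^\tau(y,x)=\mathbb E\int_U\varepsilon^{-2}\psi\Big(\frac{y'-(1-\varepsilon)y}{\varepsilon}\Big)\chi_\varepsilon(x-\tau(y'))\,dy',
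$$
where $\chi_\varepsilon$ is the periodized density of $\varepsilon x_0$. In $C^1(\overline U\times\mathbb T^d)$ we have
$$
\|\rho^\tau-\rho^\sigma\|\le C\varepsilon^{-d-4}\,\mathbb E\|\tau-\sigma\|_{L^1},\qquad \|\rho^\sigma-\rho\|\le C\varepsilon .
$$

Let $\tau$ be the cosine series of $\sigma$ truncated at frequency $\lambda>1$. Then $\mathbb E\|\tau-\sigma\|_{L^1}\le C/\lambda$. Take $\varepsilon=\lambda^{-1/(d+5)}$. Orthogonality and Lemma 4.2 yield
$$
\tfrac12\,\mathbb E\|\nabla(\sigma-\tau)\|_{L^2}^2=\mathcal A_*-\mathcal A(\tau)\le C\lambda^{-1/(d+5)}.
$$
Summing over dyadic $\lambda$ gives the $H^{1+s}$ bound, because $2s<1/(d+5)$. The remaining claims follow from the Sobolev embedding in the plane and the continuity of $\rho$. ∎

### 4.2 Stable populations

In Sections 4.2–4.4, $\theta\in(0,1)$ is a small number that will be fixed in terms of $d$. Constants $C$ depend only on $d$, and $C_k$ also on a moment order $k$. They do not depend on $\theta$.

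A *population* is a finitely supported probability $P$ on $C^\infty(\overline U;\mathbb R^d)$. We write $E$ for its expectation.

**Local data.** A dyadic square $q\subset U$ has level $j=j(q)$ if its side is $2^{-j}$. Let $3q$ be its concentric triple intersected with $U$, and let $\sigma_q$ be the mean of $\sigma$ on $q$.

An *edge* of level $j$ is a pair $e=(q,q^+)$, where $q^+$ is the right or upper neighbour of $q$. Its slope is $g_e=2^j(\sigma_{q^+}-\sigma_q)$. For $q$ of level $j$, let $\xi_q$ be the list of increments $2^{-j-1}g_e$ over the edges of level $j+1$ contained in $3q$. It has at most $60d$ components.

A *position* at $q$ is a variable
$$
Z=\sigma_q+L\xi_q,\qquad\|L\|\le4,
$$
where the linear map $L$ is the same for all members of the population. Positions form a convex set. They include the means over all squares of level $j$ or $j+1$ in $3q$, since any two squares of level $j+1$ there are joined by at most ten edges.

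Given $q$, a position $Z$, and $p=(x,\ell)\in\mathbb R^d\times(0,\infty)$, put
$$
r=(\ell^2+|x-Z|^2)^{1/2},\qquad \nu(p)=E\,r^{-N},\qquad E_pF=\frac{E[r^{-N}F]}{\nu(p)} .
$$
The density of $Z+\ell a$ is $c_d\ell^{12}\nu(\cdot,\ell)$, and $E_p$ is conditional expectation given $Z+\ell a=x$. Define
$$
v(p)=E_p\xi_q,\qquad b(p)=E_p|\xi_q-v(p)|^2,\qquad \beta(p)^2=E_p\frac{|\xi_q-v(p)|^2}{r^2}.
$$

**The penalty.** For a dyadic cube $B\subset\mathbb R^d$ with centre $x_B$ and side $\ell_B$, let
$$
k_B(z)=\Big(1+\frac{|z-x_B|^2}{\ell_B^2}\Big)^{-N/2},\qquad \Psi(\xi)=\sum_\alpha(|\xi_\alpha|-\theta)_+ ,
$$
where $\alpha$ runs over scalar components. For $h\in2^{\mathbb Z}$ set
$$
T_{q,B}(P)=\min_c\int k_B(\sigma_q)\,\Psi\Big(\frac{\xi_q-c}{\ell_B}\Big)dP,\qquad
\Pi_h(P)=\sum_q\sum_{\ell_B\ge h}T_{q,B}(P)\,\mathbf 1_{\{P(\sigma_q\in B)>0\}} .
$$
We use the same formulas for unnormalized measures.

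On a fixed finite set of smooth maps, $|\xi_q|=O(2^{-j(q)})$, so only finitely many terms can be nonzero. Each term is one-homogeneous, superadditive and lower semicontinuous in $P$.

Call $P$ *$h$-stable* if, for every set $S$ of maps and every $\lambda\in(0,1)$,
$$
\Pi_h(P)-\Pi_h(P_1)-\Pi_h(P-P_1)\le\theta P(S)\log\frac1\lambda,\qquad P_1=P|_S+\lambda P|_{S^c}. \tag{4.1}
$$

**Lemma 4.3.** Let $\theta$ be small and let $P$ be $h$-stable. For every $q$ there is a $\frac18$-Lipschitz map $c_q$ on $\mathbb R^d$ such that
$$
E|\xi_q-c_q(\sigma_q)|^2\le C\theta^2h^2. \tag{4.2}
$$
Moreover, for every position at $q$ and every $p=(x,\ell)$ with $\ell\ge h$,
$$
E_p\frac{|\xi_q-v(p)|^4}{r^4}\le C\theta^4 . \tag{4.3}
$$

*Proof.* Write $z=\sigma_q$ and $\xi=\xi_q$. Call $B$ *occupied* if $\ell_B\ge h$ and $P(z\in B)>0$. Let $c_B$ attain $T_{q,B}(P)$, and put $\nu_B=Ek_B(z)$. On $B$ we have $k_B\ge k_0$, where $k_0=k_0(d)>0$. By superadditivity, (4.1) holds for each term of $\Pi_h$ separately.

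*Step 1: estimates on one occupied cube.* For $t>0$ let
$$
S=\{z\in B,\ \pm(\xi-c_B)_\alpha\ge(\theta+t)\ell_B\}.
$$
Suppose $P(S)>0$, and take $\lambda=k_0P(S)/(2\nu_B)\le\frac12$. For $P_1$, move the $\alpha$th component of $c_B$ by $\pm t\ell_B$. For $P-P_1$, keep $c_B$. The term indexed by $(q,B)$ decreases by at least
$$
t(k_0P(S)-\lambda\nu_B)=tk_0P(S)/2.
$$
Thus (4.1) gives $P(S)\le C\nu_Be^{-k_0t/(2\theta)}$. Integrating these tails, we obtain
$$
E\big[|\xi-c_B|^k;\,z\in B\big]\le C_k(\theta\ell_B)^k\nu_B\qquad(k\ge1). \tag{4.4}
$$

Next take $S=\{z\in B\}$ and $\lambda=\frac12$. The term of $P-P_1$ vanishes because of the indicator in $\Pi_h$. Hence the part of $T_{q,B}(P)$ coming from $\{z\notin B\}$ is at most $2\theta P(S)\log2$. With (4.4), this gives
$$
E\big[k_B(z)|\xi-c_B|\big]\le C\theta\ell_B\nu_B. \tag{4.5}
$$

*Step 2: a Lipschitz graph.* Suppose that occupied cubes $B,B'$ have comparable sides and lie within distance $C\ell_B$. Then $k_B$ and $k_{B'}$ are comparable, and (4.5) gives $|c_B-c_{B'}|\le C\theta\ell_B$.

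Chaining through dyadic ancestors shows that $x_B\mapsto c_B$ is $C\theta$-Lipschitz on the centres of the occupied cubes of side $h$. Extend it to a $C\theta$-Lipschitz map $c=c_q$ on $\mathbb R^d$. For small $\theta$, its Lipschitz constant is at most $\frac18$. The same chaining gives $|c(z)-c_B|\le C\theta\ell_B$ whenever $z\in B$ and $\ell_B\ge h$.

Put $w=|\xi-c(z)|/h$. By (4.4), each cube of side $h$ satisfies
$$
E[w^k;z\in B]\le C_k\theta^k\nu_B .
$$
Since $\sum_{\ell_B=h}k_B\le C$, summation proves (4.2).

*Step 3: the position $Z=z$.* Fix $(x,\ell)$ with $\ell\ge h$. Write $r^0$, $\nu^0$ and $E^0$ for the objects attached to this point and position. Put $r_B=(\ell^2+|x-x_B|^2)^{1/2}$. We claim that
$$
\sum_{\ell_B=h}r_B^{-N}k_B(z)\le C(r^0)^{-N}.
$$
Indeed, cubes with $|x_B-z|\le r^0/2$ have $r_B\ge r^0/2$. For the others, $k_B(z)\le C(h/r^0)^N$, and $\sum_B r_B^{-N}\le Ch^{-N}$. Since $r^0$ is comparable to $r_B$ on $\{z\in B\}$, the claim implies
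$$
E^0w^k\le C_k\theta^k. \tag{4.6}
$$

Let $z_*$ and $r_*$ be the values of $z$ and $r^0$ for any one member of the population. We show that
$$
E^0|\xi-c(z_*)|\le C\theta r_* . \tag{4.7}
$$
On $\{r^0\le r_*\}$, use $|\xi-c(z_*)|\le hw+C\theta r_*$ and (4.6).

For the complement, take the dyadic cube $B\ni z_*$ with $r_*\le\ell_B<2r_*$. It is occupied, and $\ell_B^{-N}k_B(z)$ is comparable to $(r_*+r^0)^{-N}$. Thus $\ell_B^{-N}\nu_B\le C\nu^0$, and $(r^0)^{-N}\le C\ell_B^{-N}k_B(z)$ on $\{r^0>r_*\}$. Now (4.5) and $|c(z_*)-c_B|\le C\theta r_*$ prove (4.7).

*Step 4: a general position.* Let $Z=z+L\xi$. The map $\Theta=\mathrm{id}+Lc$ is a bijection, since $Lc$ is $\frac12$-Lipschitz. Write $p=(\Theta(x),\ell)$, and keep the notation of Step 3 at $(x,\ell)$. From $|Z-\Theta(z)|\le4hw$ we get
$$
r\le2r^0+4hw,\qquad r^0\le2r+8hw .
$$
Both $r/r^0$ and $r^0/r$ are therefore at most $C(1+w)$. Jensen's inequality and (4.6) give $\nu(p)\ge\nu^0/C$. Consequently,
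$$
E_pF\le CE^0[(r^0/r)^NF]\qquad(F\ge0). \tag{4.8}
$$

Where $r^0\ge16hw$, we have $r^0/r\le4$. Elsewhere, $|\xi-c(z_*)|\le C(hw+\theta r_*)$. Hence (4.6)–(4.8) give $E_p|\xi-c(z_*)|\le C\theta r_*$, and so $|v(p)-c(z_*)|\le C\theta r_*$. The member was arbitrary, so
$$
|\xi-v(p)|\le hw+C\theta r^0\le C(w+\theta)\,r .
$$
Inserting this into (4.8) and using (4.6) proves (4.3). ∎

### 4.3 Coupling the blurred populations anew

Let $(\omega,\sigma)$ be a finitely valued random pair whose conditional laws $P_\omega$ are $h$-stable populations. Positions and the functions $\nu,v,b,\beta$ are formed within each $P_\omega$. The symbol $\mathbb E$ averages over $\omega$, $\sigma$ and $a$.

Set $\Phi(u)=\min(u^3,\theta^2u)$ and
$$
W_\ell=\sum_q\max_Z\ \mathbb E\,\Phi\Big(\frac{|\xi_q-v(Z+\ell a,\ell)|}{\ell}\Big),\qquad W^*=\sup_{\ell\ge h}W_\ell ,
$$
where the position $Z$ may depend on $\omega$. We have $W^*<\infty$, because $|\xi_q|=O(2^{-j(q)})$.

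The function $\Phi$ is increasing, satisfies $\Phi(2u)\le8\Phi(u)$, and obeys $\sum_j4^j\Phi(2^{-j}M)\le C\theta M^2$. Apply the last inequality pointwise, with $M$ the maximal function of $f\in L^2(U)$. The maximal theorem gives
$$
\sum_q\Phi\Big(2^{j(q)}\int_{3q}|f|\Big)\le C\theta\int_Uf^2 . \tag{4.9}
$$

**Proposition 4.4.** Let $\theta$ be small enough in terms of $d$. If $\mathcal A(\sigma)-\mathcal T(\sigma+\ell a)\le K'\ell^2$ for all $\ell\ge h$, then $W^*\le K'$.

The proof uses only (4.3), which is invariant under dilations of $\mathbb R^d$. We therefore work at noise scale $1$, assuming $h\le1$. Define
$$
Y(y)=\nabla\sigma(y)-\mathbb E[\nabla\sigma(y)\mid\omega,\ \sigma(y)+a],\qquad \mathcal V=\mathbb E\int_U|Y|^2dy .
$$
The first lemma controls errors accumulated over parameter scales.

**Lemma 4.5.** For $y\in U$ and $t\ge0$, let $Z_{y,t}$ be a position at the square of level $\lfloor t\rfloor$ containing $y$. Let $X_{y,t}$ be a random point with the same conditional law as $Z_{y,t}+a$ given $\omega$. Assume joint measurability, and put $b_t=b(X_{y,t},1)$ and $\beta_t=\beta(X_{y,t},1)$. Given $C_1=C_1(d)$, for small $\theta$ the function
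$$
\Gamma(y)=\int_0^\infty2^tb_t\exp\Big(C_1\int_t^\infty\beta_{t'}\,dt'\Big)dt
$$
satisfies $\mathbb E\int_U\Gamma^2\le C\theta W^*$.

*Proof.* *Step 1: a deterministic inequality.* For $0\le f,g\le C\theta$ on $[0,\infty)$, write $[f]=(\int_0^\infty4^tf^3dt)^{1/2}$. We claim that
$$
\int_0^\infty2^tf^2\exp\Big(C_1\int_t^\infty g\Big)dt\le C\theta^{1/2}\big([f]+[f]^{1/2}[g]^{1/2}\big). \tag{4.10}
$$
Put $M=\theta^{-3/2}[f]$ and $M'=\theta^{-3/2}[g]$. Hölder's inequality gives
$$
\int_j^{j+1}f^2\le C\theta^2\min\big(1,(2^{-j}M)^{4/3}\big),\qquad
\int_j^{j+1}g\le C\theta\min\big(1,(2^{-j}M')^{2/3}\big).
$$
Thus $\int_j^\infty g\le C\theta(1+\log(1+2^{-j}M'))$. For small $\theta$, the exponential on $[j,j+1]$ is at most $C(1+(2^{-j}M')^{1/2})$. Summing the geometric series on both sides of $2^j=M$ gives $C\theta^2(M+\sqrt{MM'})$, which is (4.10).

*Step 2: moments of $\beta$.* Let $\ell\ge1$ and $\hat u=|\xi_q-v(p)|/r$. By (4.3), $\beta\le C\theta$. Also, $E_p[\hat u^2;\hat u\le\theta]\le(E_p\Phi(\hat u))^{2/3}$, while
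$$
E_p[\hat u^2;\hat u>\theta]\le E_p[\hat u;\hat u>\theta]^{2/3}(E_p\hat u^4)^{1/3}\le C(E_p\Phi(\hat u))^{2/3}.
$$
Since $r\ge\ell$, it follows that
$$
\beta(p)^3\le CE_p\Phi(|\xi_q-v(p)|/\ell). \tag{4.11}
$$

*Step 3: the variance.* Differentiation gives $\partial_\ell(\nu b)=-N\ell\nu\beta^2$, because $E_p(\xi_q-v)=0$. Moreover, $\nu b\to0$ as $\ell\to\infty$. Define
$$
\gamma_\ell(x)=\Big(\frac{\nu(x,\ell)}{\nu(x,1)}\Big)^{1/3}\beta(x,\ell)\le C\theta .
$$
The ratio here is at most one, so
$$
b(x,1)\le N\int_1^\infty\gamma_\ell(x)^2\,\ell\,d\ell,\qquad \beta(x,1)=\gamma_1(x).
$$

The formula for the density of $Z+\ell a$ shows that
$$
\mathbb E\,\gamma_\ell(Z+a)^3=\ell^{-12}\,\mathbb E\,\beta(Z+\ell a,\ell)^3 .
$$
Evaluate $\gamma_\ell$ at $X_{y,t}$ and regard it as a function of $t$. By (4.11),
$$
\mathbb E\int_U[\gamma_\ell]^2dy\le C\ell^{-12}W_\ell .
$$
Apply (4.10) with $f=\gamma_\ell$ and $g=\gamma_1$. The inequalities of Minkowski and Cauchy–Schwarz give
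$$
\Big(\mathbb E\int_U\Gamma^2\Big)^{1/2}\le C(\theta W^*)^{1/2}\int_1^\infty\ell^{-3}\,\ell\,d\ell . \qquad∎
$$

We now construct a cheaper realization of the blurred marginals.

**Lemma 4.6.** One has $\mathcal T(\sigma+a)\le\mathcal A(\sigma)-\frac14\mathcal V+C\theta W^*$.

*Proof.* *Step 1: the flow.* Let $\sigma^j$ be the piecewise bilinear map equal to $\sigma_q$ at the centre of each square of level $j$. Within distance $2^{-j-1}$ of a side of $U$, take it constant in the normal direction. Interpolate linearly in $t\in[j,j+1]$ to define $\sigma^t$. Then $\sigma^0$ is constant in $y$. Also, $\sigma^n\to\sigma$ uniformly, and $\nabla\sigma^n\to\nabla\sigma$ boundedly almost everywhere.

Write $\partial_0=\partial_t$. For $y\in q$ and $j(q)=\lfloor t\rfloor$, the value $\sigma^t(y)$ is a position at $q$. Both $\partial_0\sigma^t(y)$ and $2^{-t}\partial_i\sigma^t(y)$, $i=1,2$, are linear functions of $\xi_q$ with bounded coefficients.

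Fix $\omega$. For this position, abbreviate $E_x=E_{(x,1)}$ and $\nu=\nu(x,1)$. Put
$$
V_\alpha=E_x\partial_\alpha\sigma^t,\qquad \eta_\alpha=\partial_\alpha\sigma^t-V_\alpha\quad(\alpha=0,1,2),\qquad \zeta=(\nabla\log\phi)(x-\sigma^t).
$$
Then $|\zeta|\le N/r$, and
$$
\partial_\alpha\nu+\operatorname{div}_x(\nu V_\alpha)=0,\qquad \nabla_xV_\alpha=E_x[\eta_\alpha\otimes\zeta].
$$
In particular, $|\nabla_xV_0|\le C\beta$.

On bounded time intervals, $V_0$ is bounded, has bounded $x$-derivatives, and is Lipschitz in $y$ uniformly in $x$. Solve
$$
\partial_tX_t(y)=V_0(t,y,X_t(y)),\qquad X_0=\sigma^0+a .
$$
Each $X_t$ is Lipschitz in $y$. By the continuity equation, $X_t(y)$ has the conditional law of $\sigma^t(y)+a$. Let $\Gamma$ be the corresponding function in Lemma 4.5, with $C_1$ sufficiently large.

*Step 2: curvature.* Fix $y$ off the dyadic lines and $i\in\{1,2\}$. The residual $R_i=\partial_iX_t-V_i(X_t)$ is continuous in $t$, vanishes at $t=0$, and solves
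$$
\partial_tR_i=(\nabla_xV_0)R_i+\Omega_i,\qquad
\Omega_i=(\partial_i+V_i\cdot\nabla_x)V_0-(\partial_0+V_0\cdot\nabla_x)V_i .
$$
For $F$ independent of $x$, differentiating the conditional weights gives
$$
(\partial_\alpha+V_\alpha\cdot\nabla_x)E_xF=E_x\partial_\alpha F-E_x[(F-E_xF)\,\zeta\cdot\eta_\alpha].
$$
The mixed derivatives of $\sigma^t$ cancel in $\Omega_i$, leaving
$$
\Omega_i=E_x[\eta_i(\zeta\cdot\eta_0)-\eta_0(\zeta\cdot\eta_i)]=\nu^{-1}\operatorname{div}_x(\nu A_i),
\qquad A_i=E_x[\eta_i\otimes\eta_0-\eta_0\otimes\eta_i]. \tag{4.12}
$$
The divergence acts on the second index. The second equality holds because the terms containing $\nabla_xV_\alpha$ are multiplied by a conditional mean of some $\eta$, which is zero. We have $|\Omega_i|+|A_i|\le C2^tb$.

Fix a final time $n$, and let $F_t$ be the flow map from time $t$ to time $n$. Then
$$
R_i(n)=\int_0^n(\nabla F_t\,\Omega_i)(X_t)\,dt,\qquad |\nabla F_t(X_t)|\le\exp\Big(C\int_t^n\beta_{t'}dt'\Big).
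$$
Thus $|R_i(n)|\le C\Gamma$.

*Step 3: the mixed term.* Write $V_i^n$ for $V_i$ at time $n$, and let $s_i(x)^2=E_x|\eta_i|^2$ at that time. Then $|\nabla_xV_i^n|\le Ns_i$.

In the next formula, $\partial_k,\partial_l$ are derivatives in $x$. By (4.12) and integration by parts,
$$
\int(V_i^n\circ F_t)\cdot(\nabla F_t\,\Omega_i)\,\nu\,dx
=-\sum_{k,l}\int A_i^{lk}\,\big((\nabla_xV_i^n\circ F_t)\,\partial_kF_t\big)\cdot\partial_lF_t\;\nu\,dx .
$$
The second derivatives of $F_t$ cancel because $A_i$ is antisymmetric. There is no boundary term, since $\nu$ decays like $|x|^{-N}$ and the other factors are bounded. Integrating in $t$ and averaging over $\omega$ gives
$$
\big|\mathbb E[V_i^n(X_n)\cdot R_i(n)]\big|\le C\,\mathbb E[s_i(X_n)\Gamma].
$$

Now $\mathbb E|V_i^n(X_n)|^2=\mathbb E|\partial_i\sigma^n|^2-\mathbb E s_i(X_n)^2$. Expanding the square and using Young's inequality, we obtain
$$
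\mathbb E|\partial_iX_n|^2\le\mathbb E|\partial_i\sigma^n|^2-\tfrac12\mathbb E s_i(X_n)^2+C\,\mathbb E\Gamma^2 .
$$
Sum over $i$, integrate over $U$, and apply Lemma 4.5. This bounds $\mathcal T(\sigma^n+a)$. By dominated convergence, $\sum_i\int_U\mathbb E s_i(X_n)^2\to\mathcal V$. Lemma 4.1 completes the proof. ∎

Conversely, the variance $\mathcal V$ controls the deviations at all parameter scales.

**Lemma 4.7.** One has $W_1\le C\theta(\mathcal V+W^*)$.

*Proof.* *Step 1: changing the position.* For $q$ of level $j$, choose a piecewise affine path of positions $Z_t=\sigma_q+L_t\xi_q$, $t\in[j,j+1]$, with $\|\dot L_t\|\le C$. Let it visit $\sigma_q$, all means of level $j+1$ in $3q$, and a position attaining the maximum in $W_1$.

Set $X_t=Z_t+a$ and $u_t=|\xi_q-v(X_t,1)|$, with $v$ formed from $Z_t$. Mark by a prime the member averaged by $E_x$, and put $\zeta'=(\nabla\log\phi)(x-Z'_t)$. At $x=X_t$,
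$$
\frac d{dt}v(X_t,1)=E_x\big[(\xi'_q-v)\ \zeta'\cdot\dot L_t(\xi_q-\xi'_q)\big].
$$
Its norm is at most $C(\beta_tu_t+b_t)$. Since $\beta_t^2\le b_t$ and $\beta_t\le C\theta$, the oscillation of $v(X_t,1)$ along the path is at most $C\epsilon_q$, where $\epsilon_q=\epsilon'_q+\epsilon''_q$ and
$$
\epsilon'_q=\int_j^{j+1}\big(b_t+\min(u_t,\theta)^2\big)dt,\qquad
\epsilon''_q=\theta\int_j^{j+1}(u_t-\theta)_+dt .
$$

Put $G(y)=\sum_{q\ni y}2^{j(q)}\epsilon'_q$. Apply Lemma 4.5 to the $b_t$ part. For the other part, use (4.10) with $f=\min(u_t,\theta)$ and $g=0$, noting that $f^3\le\Phi(u_t)$. Also use $\theta^2(u-\theta)_+\le\Phi(u)$. This gives
$$
\mathbb E\int_UG^2\le C\theta W^*,\qquad \theta^2\sum_q\mathbb E\epsilon''_q\le\theta W^* . \tag{4.13}
$$

*Step 2: passing to finer edges.* Let $e=(q,q^+)$ have level $j$, and let $i>j$. Join each square of level $i$ in $q$ to its translate in $q^+$ by a straight chain of edges. Averaging the resulting telescoping sums gives
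$$
g_e=\sum_{e'\text{ of level }i}\pi_{ee'}g_{e'},\qquad 0\le\pi_{ee'}\le4^{j-i},\qquad\sum_{e'}\pi_{ee'}=1 .
$$
Only edges parallel to $e$ and contained in $q\cup q^+$ occur. The slopes of parallel edges of one level are linearly independent functionals, so these weights compose from level to level.

Define $Y_e=g_e-\mathbb E[g_e\mid\omega,\sigma_q+a]$. Step 1 gives
$$
|Y_e|\le\sum_{e'\text{ of level }j+1}\pi_{ee'}|Y_{e'}|+C2^j\epsilon_q .
$$
Let $u_q$ be the value of $u_t$ at the maximizing position. Step 1 also gives
$$
u_q\le C\epsilon_q+2^{-j-1}\sum_{e\subset3q\text{ of level }j+1}|Y_e| .
$$

As the level of $e=(q,q^+)$ tends to infinity, $Y_e$ approaches the corresponding column of $Y(y)$, uniformly for $y\in q$. This follows from the smoothness of the finitely many maps and from $|\nabla\log\phi|\le N$. Iteration therefore yields
$$
u_q\le C2^{j(q)}\int_{3q}(|Y|+G)+C\sum_{q'\subset3q,\ j(q')\ge j(q)}2^{j(q)-j(q')}\epsilon''_{q'} .
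$$
After summation over $q$, the last term is at most $C\sum_{q'}\epsilon''_{q'}$. Use (4.9) for the first term and $\Phi(u)\le\theta^2u$ for the last. We obtain
$$
\sum_q\Phi(u_q)\le C\theta\int_U(|Y|^2+G^2)+C\theta^2\sum_q\epsilon''_q .
$$
Take expectations and apply (4.13). ∎

*Proof of Proposition 4.4.* For $\ell\ge h$, apply Lemmas 4.6 and 4.7 to $\sigma/\ell$. They give $W_\ell\le C\theta(K'+W^*)$. Take the supremum over $\ell$, and choose $\theta$ with $C\theta\le\frac12$. Since $W^*$ is finite, $W^*\le K'$. ∎

### 4.4 The information bound

*Proof of Theorem 2.4.* Fix $\theta=\theta(d)$ as above. We may assume that $K(\sigma)<\infty$ and that $\sigma$ is not almost surely zero. Since $K$ is invariant under dilation, normalize $\mathbb E\|\sigma\|_{H^1}^2=1$. Put $K'=K(\sigma)+1$. It suffices to prove
$$
\mathcal R_\sigma(C_d2^{-J})\le C_dK'J\qquad(J=1,2,\dots).
$$
Set $h_0=4^{-J}$.

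*Step 1: reduction to a population.* Approximate $\sigma$ in mean square in $H^1$ by Borel functions $\sigma_n$ of $\sigma$, each taking finitely many smooth values. For large $n$,
$$
\mathcal A(\sigma_n)-\mathcal T(\sigma_n+\ell a)\le K'\ell^2\qquad\text{for all }\ell\ge h_0 .
$$
Indeed, scales violating this inequality are bounded above. A convergent sequence of them would contradict Lemma 4.1 and the definition of $K(\sigma)$.

Take $n$ so large that the approximation error is also below $2^{-J}$. By data processing, it suffices to encode $\sigma_n$. We rename it $\sigma$ and call its law $P$.

*Step 2: an optimal decomposition.* For dyadic $h\in[h_0,1]$, let
$$
\mathcal F(h)=\min_\omega\big\{\theta I(\sigma;\omega)+\mathbb E\,\Pi_h(P_\omega)\big\},
$$
over finitely valued variables $\omega$ coupled with $\sigma$.

If $H$ denotes entropy, then $I(\sigma;\omega)=H(P)-\mathbb EH(P_\omega)$. We are thus minimizing the average of a bounded lower semicontinuous function on a simplex, with prescribed barycentre. Carathéodory's theorem and compactness give a minimizer.

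At a minimizer, every $P_\omega$ is $h$-stable. To see this, refine one value of $\omega$ by the split in (4.1). Conditionally on that value, the new bit equals one with probability $1$ on $S$ and with probability $\lambda$ on $S^c$. Its mutual information with $\sigma$ is at most its mean relative entropy with respect to the Bernoulli$(\lambda)$ law, namely $P_\omega(S)\log(1/\lambda)$. Minimality and homogeneity give (4.1).

Proposition 4.4 therefore gives $W_h\le K'$ for a minimizer.

*Step 3: halving the resolution.* Let $B$ have side $h/2$. For $x\in B$ we have
$$
|B|^{-1}k_B(z)\le Ch^{-d}\phi((x-z)/h).
$$
Test $T_{q,B}(P_\omega)$ with $c=v(x,h)$, formed from the position $\sigma_q$, and average over $x\in B$. Since $\Psi(2\xi)\le C\theta^{-2}\Phi(|\xi|)$,
$$
\mathbb E\sum_q\sum_{\ell_B=h/2}T_{q,B}(P_\omega)\le C\theta^{-2}W_h .
$$
Using the minimizer for $h$ as a competitor for $h/2$ gives
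$$
\mathcal F(h/2)\le\mathcal F(h)+C\theta^{-2}K' .
$$

To bound $\mathcal F(1)$, take $\omega$ constant and every $c=0$. Poincaré's inequality gives $|\xi_q|\le C2^{j(q)}\int_{3q}|\nabla\sigma|$. By (4.9),
$$
\mathcal F(1)\le C\theta^{-1}\sum_{\ell=1,2,4,\dots}\ell^{-2}\,\mathbb E\int_U|\nabla\sigma|^2\le C\theta^{-1}.
$$
Hence the minimizer for $h_0$ satisfies $I(\sigma;\omega)\le C_dK'J$.

*Step 4: reconstruction.* Let $\hat\sigma_U$ be a point of $h_0\mathbb Z^d$ nearest to $\sigma_U$. Its second moment is bounded, so its entropy is at most $C_dJ$.

For a child $q'$ of $q$, write $\sigma_{q'}=\sigma_q+L\xi_q$ with $\|L\|\le4$, and define recursively
$$
\hat\sigma_{q'}=\hat\sigma_q+Lc_q(\hat\sigma_q).
$$
Here $c_q$ is the map given by Lemma 4.3 for $P_\omega$. Let $e_j$ be the largest root mean square error at level $j$. By (4.2),
$$
e_0\le Ch_0,\qquad e_{j+1}\le\tfrac32e_j+Ch_0 .
$$
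Thus $e_J\le C2^Jh_0=C2^{-J}$.

Let $\hat\sigma$ equal $\hat\sigma_q$ on each square of level $J$. Poincaré's inequality gives $\mathbb E\|\sigma-\hat\sigma\|_{L^2}^2\le C4^{-J}$. Since $\hat\sigma$ is a function of $(\omega,\hat\sigma_U)$,
$$
I(\sigma;\hat\sigma)\le I(\sigma;\omega)+H(\hat\sigma_U)\le C_dK'J . \qquad∎
$$

### 4.5 Geometric consequences and the Gaussian calculation

*Proof of Corollary 2.3.* Let $B(\sigma,r)$ denote a closed $L^2$ ball, and put $\delta_n=2^{-n}$. Choose $\hat\sigma_n$, all on one probability space with $\sigma$, such that
$$
\mathbb E\|\sigma-\hat\sigma_n\|^2\le\delta_n^2/n^2,\qquad I(\sigma;\hat\sigma_n)\le(D+o(1))\log(1/\delta_n).
$$
Consider
$$
F_n=1+\frac{\mathbf 1_{\{\|\sigma-\hat\sigma_n\|\le\delta_n\}}}{Q(B(\sigma,2\delta_n))}.
$$
Whenever the indicator is one, $B(\hat\sigma_n,\delta_n)\subset B(\sigma,2\delta_n)$. Hence $F_n$ has mean at most $2$ under the product of the two laws. The variational formula for relative entropy gives $\mathbb E\log F_n\le I(\sigma;\hat\sigma_n)+\log2$.

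By Borel–Cantelli, the indicator is eventually one almost surely. Fatou's lemma yields
$$
\mathbb E\,\underline d(\sigma)\le D,\qquad \underline d(\sigma)=\liminf_n\frac{\log Q(B(\sigma,2\delta_n))}{\log\delta_n}.
$$
Take $\mathcal S_m=\{\underline d<m\}$, which has measure at least $1-D/m$. For any $\eta>0$, each of its points is the centre of arbitrarily small balls with $r^m\le\eta Q(B(\sigma,r))$. The $5r$-covering lemma gives $\mathcal H^m(\mathcal S_m)\le C(m)\eta$, proving (i).

For (ii), we adapt the covering argument of Barański, Gutman and Śpiewak [2]. Replace $\mathcal S_m$ by a countable union of compact subsets with the same measure. Let $M$ be the random measurement map. Fix $\sigma$ and a compact set $\mathcal C\subset\mathcal S_m\setminus\{\sigma\}$. The Gaussian vectors $M(\sigma-\sigma')$, $\sigma'\in\mathcal C$, have uniformly bounded densities.

Cover $\mathcal C$ by balls $B(\sigma_k,r_k)$ centred in $\mathcal C$. If $\|M\|\le A$ and $M\sigma\in M(\mathcal C)$, then $|M(\sigma-\sigma_k)|\le Ar_k$ for some $k$. This has probability at most a constant times $A^m\sum r_k^m$, which can be made arbitrarily small.

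Countable exhaustion and Fubini's theorem now show that, for almost every $M$, $Q$-almost every point of $\mathcal S_m$ shares its image with no other point of $\mathcal S_m$. ∎

*Proof of Proposition 3.1.* The map $\Sigma(y)^{1/2}G$, with $G$ a standard Gaussian vector, is admissible. Lemma 4.1 therefore gives solutions.

Let $\sigma$ be a solution, and let $\tau$ have the marginals of $\sigma+\ell a$, with $\ell\le1$. The centred Gaussian element of $H^1$ with the second moments of $\tau$ has action $\mathcal A(\tau)$ and pointwise covariance $\Sigma+c\ell^2\mathrm{Id}$. Multiply it by
$$
\Sigma^{1/2}(\Sigma+c\ell^2\mathrm{Id})^{-1/2}=\mathrm{Id}+O(\ell^2)\quad\text{in }C^1(\overline U).
$$
The result is admissible, so $\mathcal A(\sigma)\le(1+C\ell^2)\mathcal A(\tau)+C\ell^2$. Scales $\ell\ge1$ contribute at most $\mathcal A(\sigma)$ to $K(\sigma)$. Thus $K(\sigma)<\infty$, and Theorem 2.4 applies.

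*Step 1: a family with preferred modes.* We work on the unit disc, with covariance constant near its centre and its boundary. A conformal map then transfers the example to $U$. Use coordinates $y=e^{-t+i\vartheta}$, identify $\mathbb R^4$ with $\mathbb C^2$, and put $O_\vartheta=\operatorname{diag}(1,e^{in\vartheta})$.

The marginals will be circular complex Gaussians with covariance $O_\vartheta S(t)O_\vartheta^*$. Expand a realization as $\sigma=O_\vartheta\sum_{k\in\mathbb Z}f_k(t)e^{-ik\vartheta}$. Then
$$
\mathcal A(\sigma)=\pi\,\mathbb E\int_0^\infty\sum_k\big(|f_k'|^2+f_k^*A_kf_k\big)dt,\qquad
\sum_k\mathbb Ef_kf_k^*=S,
$$
where $A_k=\operatorname{diag}(k^2,(n-k)^2)$.

For $1\le m<n$, let $e_m=(\sqrt{1-m/n},\sqrt{m/n})^{\mathsf T}$. One has $e_m^*A_ke_m=(k-m)^2+m(n-m)$. Hence there is $C_0$ such that, for all $k$ and $m$,
$$
A_k+C_0(\mathrm{Id}-e_me_m^*)\ge\Big(m(n-m)+\mathbf 1_{\{k\ne m\}}-\frac1{4n}\Big)e_me_m^* . \tag{4.14}
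$$
For large $|k|$ this is immediate. For the finitely many other $k$, it follows from a Schur complement. Put $S_m=e_me_m^*+\eta\,\mathrm{Id}$, where $\eta>0$ satisfies $n(C_0+n^2)\eta\le\frac14$.

Choose smooth functions $\chi_0,\dots,\chi_{n-1}$ with $\sum\chi_m^2=1$. For $m\ge1$, let $\chi_m=1$ on an interval $I_m$ of length $T$. Let $\chi_0=1$ on an initial interval and on a final half-line. Arrange that the remaining values of $t$ form $n$ unit intervals, with derivative bounds independent of $T$. Set
$$
S=\chi_0^2\,\mathrm{Id}+\sum_{m\ge1}\chi_m^2S_m .
$$

*Step 2: every preferred mode occurs.* With independent standard complex Gaussian vectors $G_m$, the map
$$
\chi_0G_0+\sum_{m\ge1}\chi_mO_\vartheta S_m^{1/2}G_me^{-im\vartheta}
$$
is admissible. Its action is at most $\pi T\sum_{m\ge1}(m(n-m)+n^2\eta)+C$, with $C$ independent of $T$.

By (4.14), every realization satisfies, on $I_m$,
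$$
\mathbb E\sum_kf_k^*A_kf_k\ge m(n-m)-\frac1{4n}-C_0\eta .
$$
If $f_m$ vanishes almost surely, this bound increases by one. Such a realization exceeds the displayed competitor in action by at least $\pi T/2-C$. For large $T$, none of the modes $f_1,\dots,f_{n-1}$ of a solution can therefore vanish almost surely.

*Step 3: independent modes.* Take a solution and multiply $f_k$ by $e^{i(\alpha-k\varphi)}$, with $\alpha,\varphi$ independent uniform angles. This preserves the marginals and the action, and makes distinct modes uncorrelated. The centred Gaussian map with the same covariance is again a solution. Its modes are independent, and $n-1$ of them are nontrivial.

Some continuous linear image of this solution in $\mathbb R^{n-1}$ thus has a density. Its law consequently gives zero mass to every $\mathcal H^{n-1}$-null set. Corollary 2.3(i) forces $\dim_R\sigma\ge n-1$. ∎

## 5 Conclusions

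For smooth positive two-parameter families on a flat torus, optimal coherent couplings retain a finite-dimensional structure at arbitrary curvature. Their surfaces are Hölder continuous, and with probability as close to one as desired they are determined by finitely many coordinates. The coherence gap, introduced as an energy cost, also enters a bound on the dimension of the optimal law.

The bound controls an average of local dimensions. We have not shown that a single finite-dimensional set carries the entire law. Arbitrarily large dimension is established here only for Gaussian families, and the proof does not cover the curved fibres allowed in [21]. With three or more parameters, the scale-invariant estimate (4.9) is no longer available, and we do not know whether optimal laws can have infinite dimension.
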